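\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\Rad}{\mathrm{Rad}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\title{The Optimal Radius of Convergence for Stochastic Approximation with Block-Coordinate Stepsizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jiang and Xiao proved that, under an aiming condition, stochastic approximation normalized by estimated second moments converges almost surely to a neighborhood of a target point. We determine how small this neighborhood can be made. Suppose there are $m$ blocks, the weight decay is $\lambda$, and the search direction has kurtosis at most $K$ or satisfies an analogous bound of any order $p>2$. With $b\ge\sqrt K\log K$ samples per iteration, the optimal radius is $(\sqrt m/\lambda)\exp(-\Theta(b/\sqrt K))$, up to a constant factor. The upper bound comes from a new scale-invariant estimator. The lower bound holds for every method, whatever its memory and stepsizes. With a random number of samples per iteration, $O(K)$ on average, the radius becomes zero. The mean-square error is then minimax optimal for every $p\ne4$, and within a logarithmic factor of optimal for $p=4$. We assume no convexity, smoothness or continuity.
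\end{abstract}

\noindent\textbf{Keywords:} stochastic approximation, block-coordinate stepsizes, aiming condition, polynomial approximation, lower bounds.

\section{Introduction}

We study the minimization of an expected loss $\E_\xi[f(x,\xi)]$ over $x\in\R^n$, and more generally the search for a zero of a map that can only be sampled. Stochastic approximation \citep{RM51} moves along a random search direction $d_t$, such as a stochastic gradient or its moving average. Adam \citep{KB15} and AdamW \citep{LH19} divide each coordinate of this direction by the square root of an estimated second moment. This paper asks how much accuracy must be lost because that moment is estimated.

\subsection{Block-coordinate stepsizes and the radius of convergence}

Split the coordinates into $m$ blocks, and let $\E_t$ denote expectation given the history up to $x_t$. We consider iterations of the form
\begin{equation}\label{eq:method}
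x_{t+1}=(1-\alpha_t\lambda)x_t-\alpha_tu_t,
\end{equation}
where $\lambda>0$ is the weight decay and $u_t$ estimates the \emph{normalized direction} $h_t$, with blocks
\begin{equation}\label{eq:h}
h_{t,k}=\frac{\E_t[d_{t,k}]}{\sqrt{\E_t\|d_{t,k}\|^2}},\qquad k=1,\dots,m.
\end{equation}
The block-coordinate optimal stepsize (BCOS) methods of \citet{JX25} have this form. Their conceptual method takes $u_{t,k}=d_{t,k}/\sqrt{\E_t\|d_{t,k}\|^2}$. Under an aiming condition it converges to a target $x_*$, with mean-square error $O(1/t)$, but it cannot be implemented. Their practical methods, which include AdamW, take $u_t=d_t/\sqrt{v_t+\epsilon}$ for a second-moment estimator $v_t$. Their main theorem treats $m=n$, and additionally assumes bounded directions and a bound on the bias of $v_t$. It gives, almost surely,
\begin{equation}\label{eq:JX}
\limsup_{t\to\infty}\|x_t-x_*\|\le\frac{2\sqrt n}{\lambda}\,\sup_t\bigl(\sigma_t+O(\epsilon)\bigr),
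\end{equation}
where $\sigma_t$ is an expansion in the bias and variance of $v_t$.

\citet{JX26} extend this analysis to matrix preconditioners. They control the radius by the bias of the update, and bound that bias by the biases and variances of the moment estimators. \citet{Nayak26} reduce the update bias by drawing several samples at each iterate: with $b$ microbatches, their correction lowers it from $O(1/b)$ to $O(b^{-3/2})$. On the negative side, Adam and AdamW are known to miss the solution in various settings \citep[e.g.,][]{RKK18,DJ24,HM26}. These negative results concern particular update rules. To our knowledge, neither the smallest achievable radius nor a lower bound valid for all methods was known.

\subsection{Contributions and outline}

Let $\Rad(b)$ be the smallest radius that a method drawing at most $b$ samples per iteration can guarantee. Our main result, Theorem~\ref{thm:radius}, shows that for $b\ge\sqrt K\log K$,
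\begin{equation}\label{eq:main}
\frac18\,e^{-5b/\sqrt K}\;\le\;\frac{\lambda}{\sqrt m}\,\Rad(b)\;\le\;C\,e^{-cb/\sqrt K}.
\end{equation}
Here $K$ bounds a moment ratio of order $p>2$, and $c,C>0$ depend only on $p$. Thus the radius can decay exponentially in $b$, even when $\|d_{t,k}\|^2$ has infinite variance, but it is never zero. The decay takes place on the scale $\sqrt K$, although a batch of that size usually misses the events of probability $1/K$ that may carry most of the second moment.

\begin{itemize}
\item In Section~\ref{sec:est}, we derive two estimators of the normalized direction. The first uses a fixed batch and has exponentially small bias, uniformly over the unknown scale of the direction. The second is a multilevel estimator with a random batch.
\item In Section~\ref{sec:conv}, we prove \eqref{eq:main}. We then show that the second estimator gives $x_t\to x_*$ almost surely. After $N$ samples its mean-square error is of order $(m/\lambda^2)(K/N)^{\min\{1,\,2-4/p\}}$, with an extra logarithm at $p=4$. We prove a lower bound that matches apart from this logarithm.
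\item Section~\ref{sec:concl} lists what remains open. The appendix contains three technical proofs.
\end{itemize}

\paragraph{Scope.} Our upper bounds replace the boundedness and bias assumptions behind \eqref{eq:JX} by a moment condition with known $p$ and $K$. They use new choices of $u_t$ in \eqref{eq:method}, computed from several samples at the current iterate, and are not statements about AdamW. The lower bound on the radius applies to all methods with bounded batches, including AdamW and every practical BCOS variant.

\subsection{Notations}

We write $x_k$ for the $k$th block of $x$ and $\|\cdot\|$ for the Euclidean norm. We set $0/0=0$, $a_+=\max\{a,0\}$ and $\Var(u)=\E\|u-\E u\|^2$. A \emph{sample} at iteration $t$ is a conditionally independent draw from the law of $d_t$ given the history. For gradient and momentum directions, it costs one stochastic gradient at $x_t$. Throughout, $x_0$ is deterministic, $p>2$, $K\ge2$, and
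\[
r=\min\{p/2,\,2\},\qquad \gamma=1-1/r=\min\{1/2,\,1-2/p\}.
\]
The positive constants $c$ and $C$ depend only on $p$ and may change from line to line. The Chebyshev polynomial of degree $j$ is $\mathsf T_j$.

\section{Derivation of the estimators}\label{sec:est}

This section concerns one block at one iteration. Let $d$ be a random vector with law $P$, and put
\[
Z=\|d\|^2,\qquad \mu=\E d,\qquad s=\E Z,\qquad h=h(P)=\mu/\sqrt s.
\]
Note that $\|h\|\le1$. We write $P\in\cP(p,K)$ if
\begin{equation}\label{eq:class}
\E Z^{p/2}\le K^{p/2-1}s^{p/2}<\infty.
\end{equation}
This bounds the moment of order $p/2-1$ of $Z/s$ under the probability measure $(Z/s)\,dP$. By Jensen's inequality, \eqref{eq:class} remains true, with the same $K$, when $p$ is lowered. In particular $\E Z^r\le K^{r-1}s^r$. Both estimators return $0=h$ when $s=0$, so the proofs assume $s>0$.

\subsection{An estimator with a fixed batch}

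A polynomial of degree $b$ in expectations can be estimated without bias from $b$ samples. We therefore approximate $h(P)$ by such a polynomial. This principle is familiar from functional estimation \citep{LNS99,WY19} and from Taylor-series Monte Carlo \citep{BCG15,CCS24}. So is the square-root saving offered by Chebyshev polynomials \citep{LN90}. The difficulty here is that $s$ can be any positive number and $Z$ is unbounded, so there is no fixed interval on which to approximate.

We build one polynomial for each guess $w>0$ of $s$. We then average over $w$ with a polynomial weight that suppresses the wrong guesses. The weight is supplied by the next lemma, proved in Appendix~\ref{app:weight}.

\begin{lemma}\label{lem:weight}
There are absolute constants $\nu_0,C_0$ with the following property. For all integers $\nu\ge\nu_0$ and $\ell\ge1$, some polynomial $\psi$ of degree at most $C_0\nu\ell$ is a probability density on $[0,\nu^2]$ and satisfies
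\[
\int_{\{y\in[0,\nu^2]:\,|y-1|>1/4\}}\bigl(8(1+y)\bigr)^\ell\,\psi(y)\,dy\le C_02^{-\ell}.
\]
\end{lemma}

Let $R=2^{(r-1)/2}\in(1,\sqrt2]$. Let $\nu$ be the smallest integer $\nu\ge\nu_0$ such that $L=\nu^2$ satisfies
\begin{equation}\label{eq:eta}
\eta:=(K/L)^{r-1}\le(1-R^{-3})/64.
\end{equation}
Then $\nu\le C\sqrt K$. Let $\clip_i$ be the projection onto the centered ball of radius $2^i\nu$. For $i\ge0$, define the truncated moments
\[
y_i(w)=\E\min\{Z/w,\,4^iL\},\qquad \mu_i(w)=\E\,\clip_i(d/\sqrt w).
\]
With $y_{-1}=1$ and $\mu_{-1}=0$, form the power series
\[
\cS(\zeta)=1+\sum_{i\ge0}(y_i-y_{i-1})\zeta^{i+1},\qquad
\cM(\zeta)=\sum_{i\ge0}(\mu_i-\mu_{i-1})\zeta^{i+1},\qquad
\frac{\cM(\zeta)}{\sqrt{\cS(\zeta)}}=\sum_{j\ge1}\Gamma_j\zeta^j.
\]
At $\zeta=1$ the first two series telescope to $s/w$ and $\mu/\sqrt w$, so the ratio equals $h$. Our approximation of $h$ at scale $w$ is
\[
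H(w)=\Gamma_1+\dots+\Gamma_\ell.
\]
Every truncated moment carries at least one power of $\zeta$. Hence $H(w)$ is a polynomial of degree at most $\ell$ in $(y_i,\mu_i)_{i<\ell}$. It is linear in the vectors $\mu_i$, and its coefficients do not depend on $w$ or $P$.

\begin{lemma}\label{lem:H}
Let $P\in\cP(p,K)$. Then $y_0(s/2)\ge3/2$, and
\[
\|H(w)-h\|\le
\begin{cases}
CR^{-\ell}&\text{if }|y_0(w)-1|\le1/4,\\
2\bigl(8(1+y_0(w))\bigr)^\ell&\text{for every }w>0.
\end{cases}
\]
\end{lemma}

\begin{proof}
For $a\ge0$ and $\tau>0$ we have $(a-\tau)_+\le a^r\tau^{1-r}$ and $(a-\tau)_+\le a^2/\tau$. For $w\ge s/2$, these inequalities give
\begin{equation}\label{eq:tails}
0\le s/w-y_i(w)\le4\eta R^{-4i},\qquad \|\mu/\sqrt w-\mu_i(w)\|\le2\cdot2^{-i}.
\end{equation}
In particular $y_0(s/2)\ge2-4\eta\ge3/2$.

Suppose $|y_0(w)-1|\le1/4$. Since $y_0$ is nonincreasing, $w>s/2$ and \eqref{eq:tails} applies. For $|\zeta|\le R$, we obtain from \eqref{eq:eta} that
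\[
|\cS(\zeta)-1|\le\frac R4+\sum_{i\ge1}4\eta R^{-4(i-1)}R^{i+1}\le\frac{\sqrt2}4+\frac{8\eta}{1-R^{-3}}<\frac12.
\]
Also $\|\mu_i-\mu_{i-1}\|\le6\cdot2^{-i}$ for all $i\ge0$, so $\|\cM(\zeta)\|\le C$. Thus $\cM/\sqrt{\cS}$ is holomorphic and bounded by $C$ on $|\zeta|<R$, and equals $h$ at $\zeta=1$. Cauchy's estimate gives $\|\Gamma_j\|\le CR^{-j}$. Summing over $j>\ell$ proves the first bound.

Now let $w$ be arbitrary. We have $0\le y_i\le4^iy_0$ and $\|\mu_i\|\le\sqrt{y_i}\le2^i(1+y_0)/2$. Therefore $|y_i-y_{i-1}|$ and $\|\mu_i-\mu_{i-1}\|$ are at most $4^i(1+y_0)$. On the disk $|\zeta|\le1/(8(1+y_0))$, both $|\cS-1|$ and $\|\cM\|$ are then at most $1/4$, so $\|\cM/\sqrt{\cS}\|\le1$. Cauchy's estimate gives $\|\Gamma_j\|\le(8(1+y_0))^j$. Summing over $j\le\ell$ and using $\|h\|\le1$ proves the second bound.
\end{proof}

\paragraph{The fixed-batch estimator.}
\begin{enumerate}
\item Draw a sample $d^{(0)}$ and an independent $U$ uniform on $(0,1)$. If $d^{(0)}=0$, return $u=0$. Otherwise set $w=\|d^{(0)}\|^2/(LU)$.
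\item Expand $L\,\psi(y_0)\,H$ into monomials in the variables $y_i,\mu_i$. Draw further samples $d^{(1)},d^{(2)},\dots$, as many as the degree of this polynomial.
\item In each monomial, replace the $j$th factor by $\min\{\|d^{(j)}\|^2/w,4^iL\}$ if it is $y_i$, and by $\clip_i(d^{(j)}/\sqrt w)$ if it is $\mu_i$. Return the resulting sum $u$.
\end{enumerate}
This uses at most $1+\ell+C_0\nu\ell\le C_1\sqrt K\,\ell$ samples, where $C_1$ depends only on $p$. Given a budget $b$, we take $\ell=\lfloor b/(C_1\sqrt K)\rfloor$, and return $u=0$ if $\ell=0$. The output is unchanged when all samples are multiplied by a positive constant.

\begin{lemma}\label{lem:fixed}
The fixed-batch estimator uses at most $b$ samples and is bounded by a constant depending only on $p,K,b$. For every $P\in\cP(p,K)$, it satisfies $\|\E u-h\|\le Ce^{-cb/\sqrt K}$.
\end{lemma}

\begin{proof}
The case $\ell=0$ holds with a suitable $C$, so let $\ell\ge1$. Each substituted factor has norm at most $4^\ell L$, which proves boundedness.

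By independence, $\E[u\mid w]=L\psi(y_0(w))H(w)$. Given $\|d^{(0)}\|^2=z>0$, the variable $w$ has density $z/(Lw^2)$ on $w>z/L$. Hence
\[
\E u=\int_0^\infty H(w)\,\psi(y_0(w))\,g(w)\,dw,\qquad g(w)=\E\bigl[Zw^{-2}\mathbf 1\{Z<Lw\}\bigr].
\]
Fubini's theorem gives $y_0(w)=\int_w^\infty g(v)\,dv$. So $y_0$ maps the measure $g(w)\,dw$ to Lebesgue measure on $(0,\bar y)$, where $\bar y=y_0(0+)$. By Lemma~\ref{lem:H}, $\bar y\in[3/2,L]$. It follows that
\[
\E u-h=\int_0^\infty(H(w)-h)\,\psi(y_0(w))\,g(w)\,dw-h\int_{\bar y}^L\psi(y)\,dy.
\]
Split the first integral according to whether $|y_0(w)-1|\le1/4$. Lemmas~\ref{lem:weight} and~\ref{lem:H} yield
\[
\|\E u-h\|\le CR^{-\ell}+2C_02^{-\ell}+C_02^{-\ell}.
\]
Our choice of $\ell$ completes the proof.
\end{proof}

\subsection{An estimator with a random batch}

Our second estimator is an instance of antithetic multilevel randomization \citep{Giles08,BGP19}. Multilevel estimators have been used in stochastic approximation before \citep[e.g.,][]{DMG15,HCH21}. What we need is an analysis that is uniform over $\cP(p,K)$. Lowering $p$ if necessary, assume $p\le6$; this changes neither $r$ nor $\gamma$.

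The \emph{plug-in estimator} $\hat h_q$ is the mean of $q$ samples divided by the square root of their mean squared norm, so $\|\hat h_q\|\le1$. From $2q$ samples, let $\Delta_q$ be $\hat h_{2q}$ minus the average of the plug-in estimators of the two halves. For an integer $J\ge1$, put
\[
q_j=2^j\lceil K\rceil,\qquad A=\sum_{j=0}^{J-1}2^{j(1-p/4)},\qquad \pi_j=2^{-jp/4}/A.
\]
Draw independent indicators $I_j$ with means $\pi_j$. Using fresh samples for each term that is present, return
\begin{equation}\label{eq:ml}
u=\hat h_{q_0}+\sum_{j=0}^{J-1}\frac{I_j}{\pi_j}\,\Delta_{q_j}.
\end{equation}
The following lemma is proved in Appendix~\ref{app:ml}.

\begin{lemma}\label{lem:ml}
The estimator \eqref{eq:ml} uses $3\lceil K\rceil$ samples in expectation. For every $P\in\cP(p,K)$,
\[
\|\E u-h\|\le C2^{-J(r-1)},\qquad
\Var(u)\le\begin{cases}C2^{J(2-r)}&\text{if }p\ne4,\\ CJ&\text{if }p=4.\end{cases}
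\]
\end{lemma}

\section{Convergence analysis}\label{sec:conv}

We apply either estimator to every block, sharing the samples and the indicators among the blocks. The sample cost is therefore independent of $m$. After stating the assumptions, we relate the radius to the bias of $u_t$. We then treat fixed and random batches in turn.

\subsection{Aiming and moment conditions}

The first assumption is that of \citet{JX25}, written for general blocks.

\begin{assumption}[Aiming]\label{as:aim}
There is $x_*\in\R^n$ such that, almost surely for all $t$,
\[
\langle x_t-x_*,\,h_t+\lambda x_t\rangle\ge\lambda\|x_t-x_*\|^2.
\]
\end{assumption}

\begin{assumption}[Moment ratio]\label{as:mom}
Almost surely, for all $t$ and $k$, the conditional law of $d_{t,k}$ belongs to $\cP(p,K)$.
\end{assumption}

We make three remarks.
\begin{itemize}
\item Assumption~\ref{as:aim} is equivalent to $\langle x_t-x_*,h_t+\lambda x_*\rangle\ge0$. Since $\|h_t\|\le\sqrt m$, we have $\|h_t+\lambda x_*\|^2\le B_*:=(\sqrt m+\lambda\|x_*\|)^2$. If $x_0=0$, the assumption at $t=0$ gives $\lambda\|x_*\|\le\sqrt m$, and so $B_*\le4m$.
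\item Assumption~\ref{as:mom} does not restrict the size of $d_t$ or how its law changes with $t$. For $p=4$ it bounds the kurtosis about zero, and Gaussian directions satisfy it with $K=3$. It holds for every $p$ if $\|d_{t,k}\|^2\le K\,\E_t\|d_{t,k}\|^2$ almost surely.
\item Suppose that in each block, the conditional $L^p$ norm of the centered gradient noise is at most $\kappa$ times its $L^2$ norm. By the triangle and Cauchy--Schwarz inequalities, both the gradient and the momentum satisfy Assumption~\ref{as:mom} with $K=(1+\kappa^2)^{p/(p-2)}$.
\end{itemize}

\subsection{From bias to radius}

It is well known that the bias of the update controls the limiting error \citep[e.g.,][]{KMMW19,JX26}. We use the following form of this principle.

\begin{lemma}\label{lem:reduce}
Let Assumption~\ref{as:aim} hold for \eqref{eq:method}, with $a_t=\alpha_t\lambda\in[0,1]$. Suppose $\|\E_tu_t-h_t\|\le\delta_t$ and $\E_t\|u_t-\E_tu_t\|^2\le V_t$ for deterministic $\delta_t$ and $V_t$.
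\begin{enumerate}
\item[(i)] If $\sum a_t=\infty$ and $\sum a_t^2(1+V_t)<\infty$, then $\limsup\lambda\|x_t-x_*\|\le\limsup\delta_t$ almost surely.
\item[(ii)] If $a_t=1/(t+1)$, then for all $T\ge1$,
\[
\lambda\bigl(\E\|x_T-x_*\|^2\bigr)^{1/2}\le\frac1T\sum_{t<T}\delta_t+\frac1T\Bigl(\sum_{t<T}(B_*+V_t)\Bigr)^{1/2}.
\]
\end{enumerate}
\end{lemma}

The proof uses a case of the theorem of \citet{RS71}. If $X_t,Y_t\ge0$ are adapted and $\E_tX_{t+1}\le X_t-Y_t+\beta_t$ for summable constants $\beta_t\ge0$, then almost surely $X_t$ converges and $\sum Y_t<\infty$.

\begin{proof}
Let $e_t=\lambda(x_t-x_*)$, so that $e_{t+1}=(1-a_t)e_t-a_t(u_t+\lambda x_*)$. Define
\[
\rho_0=0,\qquad \rho_{t+1}=(1-a_t)\rho_t+a_t\delta_t,\qquad \Phi_t=(\|e_t\|-\rho_t)_+^2.
\]
Let $z_t$ be the projection of $e_t$ onto the centered ball of radius $\rho_t$. The point $(1-a_t)z_t-a_t(\E_tu_t-h_t)$ has norm at most $\rho_{t+1}$. Measuring the distance from $e_{t+1}$ to this point gives
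\[
\Phi_{t+1}\le\bigl\|(1-a_t)(e_t-z_t)-a_t(h_t+\lambda x_*)-a_t(u_t-\E_tu_t)\bigr\|^2.
\]
The vector $e_t-z_t$ is a nonnegative multiple of $e_t$, so its inner product with $h_t+\lambda x_*$ is nonnegative. Hence
\begin{equation}\label{eq:rec}
\E_t\Phi_{t+1}\le(1-a_t)^2\Phi_t+a_t^2(B_*+V_t).
\end{equation}
For (i), use $(1-a_t)^2\le1-a_t$. The Robbins--Siegmund theorem shows that $\Phi_t$ converges and $\sum a_t\Phi_t<\infty$, so $\Phi_t\to0$. Also $\limsup\rho_t\le\limsup\delta_t$, because $\sum a_t=\infty$.

For (ii), multiply \eqref{eq:rec} by $(t+1)^2$ and sum to get $T^2\E\Phi_T\le\sum_{t<T}(B_*+V_t)$. The claim follows from $\rho_T=T^{-1}\sum_{t<T}\delta_t$ and $\|e_T\|\le\rho_T+\sqrt{\Phi_T}$.
\end{proof}

\subsection{The optimal radius with a fixed batch}

A \emph{$b$-sample method} draws at most $b$ samples at each iteration. It chooses the next iterate as any measurable function of all past samples and its own randomness, and need not have the form \eqref{eq:method}. We define $\Rad(b)$ as the infimum of the numbers $\rho$ for which some $b$-sample method has $\limsup\|x_t-x_*\|\le\rho$ almost surely whenever Assumptions~\ref{as:aim} and~\ref{as:mom} hold.

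\begin{theorem}[Optimal radius]\label{thm:radius}
Let $b\ge1$, and fix any partition into $m$ blocks.
\begin{enumerate}
\item[(a)] Run \eqref{eq:method} with the fixed-batch estimator, where $0\le\alpha_t\lambda\le1$, $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$. Under Assumptions~\ref{as:aim} and~\ref{as:mom}, almost surely
\[
\limsup_{t\to\infty}\|x_t-x_*\|\le C\,\frac{\sqrt m}\lambda\,e^{-cb/\sqrt K}.
\]
\item[(b)] For every $b$-sample method, there are independent directions with $\|d_{t,k}\|\le1$ that satisfy Assumption~\ref{as:aim}, and Assumption~\ref{as:mom} for every $p$, such that with probability at least $1/3$,
\[
\limsup_{t\to\infty}\|x_t-x_*\|\ge\frac{\sqrt m}\lambda\,\delta,\qquad \delta:=\frac{e^{-3b/\sqrt K}}{8b\sqrt K}.
\]
If the method is deterministic and never draws more than $b$ samples in total at one point, the same bound holds with the law of $d_t$ being a fixed function of $x_t$.
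\end{enumerate}
Consequently, \eqref{eq:main} holds for $b\ge\sqrt K\log K$.
\end{theorem}

The proof of (b) needs two classical inequalities \citep[see][]{BE95}. If a real polynomial $q$ of degree at most $b$ satisfies $|q|\le1$ on $[-1,1]$, then
\begin{align}
|q'(z)|&\le b/\sqrt{1-z^2}&&\text{for }|z|<1,\label{eq:bern}\\
|q(z)|&\le\mathsf T_b(|z|)\le\bigl(|z|+\sqrt{z^2-1}\bigr)^b&&\text{for real }|z|\ge1.\label{eq:cheb}
\end{align}
We use them to show that $b$ samples cannot distinguish $h=\delta$ from $h=-\delta$ when the scale is unknown.

\begin{lemma}\label{lem:mix}
There is $\Lambda>1$, depending only on $K$ and $b$, such that for every $\varepsilon>0$ there are finitely supported distributions $\Pi_+,\Pi_-$ over laws $P$ of a real variable $\xi$ with the following properties.
\begin{enumerate}
\item[(i)] Each $P$ in the support of $\Pi_\pm$ is carried by $\{\Lambda^{-i},-\Lambda^{-i}:i=0,1,\dots\}$, satisfies $\xi^2\le K\,\E\xi^2$ almost surely, and has $h(P)=\pm\delta$.
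\item[(ii)] The mixtures $\int P^{\otimes b}\,d\Pi_+$ and $\int P^{\otimes b}\,d\Pi_-$ are within $\varepsilon$ in total variation.
\end{enumerate}
\end{lemma}

The duality step below is the usual one for moment matching \citep{LNS99}. The doubling from one scale to the next is in the spirit of the bound of \citet{Beigel94} on perceptron weights.

\begin{proof}
\emph{Step 1: adding a larger scale.} Let $S_j=\{\pm\Lambda^i:0\le i\le j\}$. Given a law $P$ on $S_j$, $\omega\in[0,1]$ and $z\in[-1,1]$, let $P_{\omega,z}$ be the law that follows $P$ with probability $1-\omega$ and equals $\pm\Lambda^{j+1}$ with probabilities $\omega(1\pm z)/2$. Its mean $\mu$ and second moment $s$ satisfy
\[
|\mu/\Lambda^{j+1}-\omega z|\le\Lambda^{-1},\qquad 0\le s/\Lambda^{2j+2}-\omega\le\Lambda^{-2}.
\]
For $\omega\ge1/K$, it therefore satisfies $\xi^2\le Ks$. Moreover, we can fix $\Lambda$, depending only on $K$ and $\delta$, so that
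\begin{equation}\label{eq:happrox}
|h(P_{\omega,z})-z\sqrt\omega|\le\delta\qquad\text{for all }j,\ P,\ z\text{ and all }\omega\in[1/K,1].
\end{equation}

\emph{Step 2: duality.} Choose $J$ with $2^J\varepsilon>2$. Let $\mathcal Q_\pm$ be the set of laws on $S_J$ that satisfy $\xi^2\le K\,\E\xi^2$ almost surely and have $h=\pm\delta$. It contains the law on $S_0=\{\pm1\}$ with mean $\pm\delta$. It suffices to find finite mixtures over $\mathcal Q_+$ and $\mathcal Q_-$ that satisfy (ii), since dividing $\xi$ by $\Lambda^J$ then gives (i).

Suppose there are none. The convex hulls of $\{P^{\otimes b}:P\in\mathcal Q_+\}$ and $\{P^{\otimes b}:P\in\mathcal Q_-\}$ are then at $\ell_1$ distance at least $2\varepsilon$. By finite-dimensional separation, some $\phi:S_J^b\to[-1,1]$ has expectations on these two sets separated by $2\varepsilon$. For a suitable $\phi_0\in[-1,1]$, the function $Q(P)=\int\phi\,dP^{\otimes b}-\phi_0$ thus satisfies
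\[
Q\ge\varepsilon\text{ on }\mathcal Q_+,\qquad Q\le-\varepsilon\text{ on }\mathcal Q_-,\qquad |Q|\le2.
\]
Let $A_j$ be the maximum of $|Q|$ over \emph{all} laws on $S_j$. Then $A_0\ge\varepsilon$ and $A_J\le2$. We will show that $A_j\le A_{j+1}/2$ for $j<J$, which contradicts $2^J\varepsilon>2$.

\emph{Step 3: doubling.} Fix a law $P$ on $S_j$ and $\omega\in[1/K,1]$. Let $z_0=2\delta\sqrt K\le1/4$. By \eqref{eq:happrox}, $h(P_{\omega,z_0})\ge\delta$ and $h(P_{\omega,-z_0})\le-\delta$. By continuity, the path $\{P_{\omega,z}:|z|\le z_0\}$ meets both $\mathcal Q_+$ and $\mathcal Q_-$. Hence $z\mapsto Q(P_{\omega,z})$ has a zero in $[-z_0,z_0]$. This function is a polynomial of degree at most $b$, bounded by $A_{j+1}$ on $[-1,1]$. So \eqref{eq:bern} gives
\[
|Q(P_{\omega,0})|\le2bz_0A_{j+1}=\tfrac12e^{-3b/\sqrt K}A_{j+1}\qquad\text{for all }\omega\in[1/K,1].
\]
The function $\omega\mapsto Q(P_{\omega,0})$ is also a polynomial of degree at most $b$, and it equals $Q(P)$ at $\omega=0$. The increasing affine map from $[1/K,1]$ onto $[-1,1]$ sends $0$ to $-(K+1)/(K-1)$. By \eqref{eq:cheb},
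\[
|Q(P)|\le\Bigl(\frac{\sqrt K+1}{\sqrt K-1}\Bigr)^b\cdot\tfrac12e^{-3b/\sqrt K}A_{j+1}\le\tfrac12A_{j+1}.
\]
The last step uses $\log\frac{1+x}{1-x}\le3x$ for $0\le x\le1/\sqrt2$. Maximizing over $P$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:radius}]
For (a), Lemma~\ref{lem:fixed} lets us apply Lemma~\ref{lem:reduce}(i) with $\delta_t=C\sqrt m\,e^{-cb/\sqrt K}$ and constant $V_t$.

For (b), fix $\mathbf e\in\R^n$ whose blocks all have norm one, and let $\theta\in\{+1,-1\}$. Take $d_t=\xi_t\mathbf e$, where $\xi_t$ has a law $P_t$ as in Lemma~\ref{lem:mix}(i) with $h(P_t)=\theta\delta$. Put $x_*^\theta=-\theta\delta\mathbf e/\lambda$. Then $h_t+\lambda x=\lambda(x-x_*^\theta)$ for all $x$, so Assumption~\ref{as:aim} holds with equality. Assumption~\ref{as:mom} holds for every $p$.

Apply Lemma~\ref{lem:mix} with $\varepsilon_t=2^{-t}/6$ to obtain $\Pi^{(t)}_\pm$. Draw the laws $P_t$ independently from $\Pi_\theta^{(t)}$, and then draw $b$ samples from each. Call the resulting probability $\Prob_\theta$. The laws of the whole table of samples under $\Prob_+$ and $\Prob_-$ are within $\sum_{t\ge0}\varepsilon_t=1/3$ in total variation. The same is therefore true of the laws of the whole trajectory.

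The two targets are $2\delta\sqrt m/\lambda$ apart, so the events
\[
E_\theta=\bigl\{\limsup\|x_t-x_*^\theta\|<\delta\sqrt m/\lambda\bigr\}
\]
are disjoint. Thus $\Prob_+(E_+)+\Prob_-(E_-)\le4/3$, and $\Prob_\theta(E_\theta)\le2/3$ for some $\theta$. By Fubini's theorem, some deterministic sequence $(P_t)$ gives $E_\theta$ probability at most $2/3$. This is the required instance.

Now let the method be deterministic, with at most $b$ samples per point. All samples lie in a fixed countable set, so the method can reach only countably many points. Enumerate them, and draw the law at the $i$th point from $\Pi_\theta^{(i)}$. At all other points use the law on $\{\pm1\}$ with mean $\theta\delta$. The same argument applies, with the table indexed by points instead of iterations.

Finally, $b\ge\sqrt K\log K$ implies $b\sqrt K=K\cdot(b/\sqrt K)\le e^{2b/\sqrt K}$. This gives \eqref{eq:main}.
\end{proof}

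\subsection{Exact convergence with a random batch}

The obstruction in Theorem~\ref{thm:radius}(b) comes from the cap on the batch size. It disappears when only the average batch size is bounded.

\begin{theorem}[Exact convergence]\label{thm:exact}
Run \eqref{eq:method} with $\alpha_t=1/(\lambda(t+1))$ and the estimator \eqref{eq:ml} with $J_t=\lceil r^{-1}\log_2(t+2)\rceil$. Each iteration uses $3\lceil K\rceil$ samples in expectation. Under Assumptions~\ref{as:aim} and~\ref{as:mom}, $x_t\to x_*$ almost surely, and for all $T\ge1$,
\[
\E\|x_T-x_*\|^2\le\frac{CB_*}{\lambda^2}\times
\begin{cases}
T^{-(2-4/p)}&\text{if }2<p<4,\\
T^{-1}\log(T+1)&\text{if }p=4,\\
T^{-1}&\text{if }p>4.
\end{cases}
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:ml}, we may take $\delta_t=C\sqrt m\,(t+1)^{-\gamma}$ and $V_t=Cm(t+1)^{1-2\gamma}$, with an extra factor $\log(t+2)$ in $V_t$ if $p=4$. Then $\delta_t\to0$ and $\sum(1+V_t)/(t+1)^2<\infty$. Both claims follow from Lemma~\ref{lem:reduce}, since $0<\gamma\le1/2$ and $m\le B_*$.
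\end{proof}

For $p>4$, an implementable method thus attains the $O(1/T)$ rate of conceptual BCOS. The slower rate for $p<4$ and the cost of order $K$ are both necessary. To state this, call an \emph{oracle} a measurable assignment of a law of $d$ to each $x\in\R^n$, such that both assumptions hold at every $x$ with a common $x_*$. Let $\mathcal R_N$ be the infimum, over methods that draw at most $N$ samples in total and output $\hat x$, of the supremum over oracles of $\E\|\hat x-x_*\|^2$.

\begin{theorem}[Minimax rate]\label{thm:minimax}
For all $N\ge1$ and $p\ne4$,
\[
c\,\frac m{\lambda^2}\min\{1,(K/N)^{2\gamma}\}\le\mathcal R_N\le C\,\frac m{\lambda^2}\min\{1,(K/N)^{2\gamma}\}.
\]
For $p=4$ the same holds with the upper bound multiplied by $\log(2+N/K)$.
\end{theorem}

The proof is in Appendix~\ref{app:minimax}.

\subsection{Sampling and radius trade-off}

Two estimators of the BCOS form, a direction divided by the square root of a second-moment estimate, help to place these results.

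\begin{enumerate}
\item \textbf{The plug-in estimator.} Take i.i.d.\ directions $d_t=\xi_t\mathbf e$, $u_t=\hat h_b$ and $\alpha_t=1/(\lambda(t+1))$. By the law of large numbers, the limiting error is exactly $\sqrt m/\lambda$ times the absolute bias of $\hat h_b$ for the scalar $\xi$. If $\xi$ is Bernoulli with mean $1/K$, then $\hat h_b$ is the square root of a binomial proportion, whose bias has order $1/b$ as $b\to\infty$.

Next let $\xi=1$ with probability $1-1/K$, and $\xi=\pm M$ with equal probabilities otherwise. As $M\to\infty$, we have $h\to0$ and $\E\hat h_b\to(1-1/K)^b$. At $b=\lfloor K/2\rfloor$, the worst-case plug-in radius is therefore at least $\sqrt m/(2\lambda)$. With the same batch, Theorem~\ref{thm:radius}(a) gives $Ce^{-c\sqrt K}\sqrt m/\lambda$.

\item \textbf{Sequential sampling of bounded directions.} Suppose $\|d_{t,k}\|\le G$ for a known $G$, and $s=\E_t\|d_{t,k}\|^2>0$. Inverse binomial sampling \citep{DeGroot59} then removes the radius in \eqref{eq:JX} without Assumption~\ref{as:mom}. Accept each sample with probability $\|d_{t,k}\|^2/G^2$, and let $\tau$ be the index of the first acceptance. With $c_j=4^{-j}\binom{2j}j$, put
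\[
W=\sum_{j=0}^{\tau-1}c_j=2\tau c_\tau\le2\sqrt{\tau/\pi},\qquad v_{t,k}=G^2/W^2.
\]
Then $\E_tW=\sum_jc_j(1-s/G^2)^j=G/\sqrt s$ and $\E_t\tau=G^2/s$. For a fresh sample, $u_{t,k}=d_{t,k}/\sqrt{v_{t,k}}$ has mean $h_{t,k}$ and second moment at most $4/\pi$. Under Assumption~\ref{as:aim}, Lemma~\ref{lem:reduce} with $a_t=1/(t+1)$ gives $x_t\to x_*$ almost surely and $\E\|x_T-x_*\|^2\le(B_*+4m/\pi)/(\lambda^2T)$. Unlike in Theorem~\ref{thm:exact}, the expected cost grows without bound as $s\to0$.
\end{enumerate}

\section{Conclusion}\label{sec:concl}

Under the aiming condition, every method with bounded batches has a positive worst-case radius. Its optimal size is exponentially small in $b/\sqrt K$. Random batches of mean $O(K)$ remove it, at the minimax rate when $p\ne4$.

Several questions remain. The constants in the two exponents of \eqref{eq:main} differ, and our bounds need not match for $b<\sqrt K\log K$. The fixed-batch estimator is designed for the limiting radius only; its variance can be very large, and we do not propose it for training. A logarithmic gap remains in Theorem~\ref{thm:minimax} at $p=4$. Finally, the lower bound on the radius uses laws whose scale changes abruptly, so it does not rule out exact convergence with bounded batches when the moments vary continuously with $x$.

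\appendix
\section{Technical proofs}

\subsection{Proof of Lemma~\ref{lem:weight}}\label{app:weight}

On $[0,\nu^2]$, consider the Fej\'er-type polynomial
\[
\chi_\nu(y)=\frac{1-\mathsf T_\nu(1-2y/\nu^2)}{2y}=\frac{\sin^2\bigl(\nu\arcsin(\sqrt y/\nu)\bigr)}{y}.
\]
It has degree $\nu-1$. Since $|\sin\nu\vartheta|\le\nu|\sin\vartheta|$, it satisfies $0\le\chi_\nu\le\min\{1,1/y\}$. As $\nu\to\infty$, it converges to $\chi(y)=\sin^2(\sqrt y)/y$ uniformly on compact sets. Both functions are at most $1/y$, so $\sup_{[0,\nu^2]}|\chi_\nu-\chi|\to0$.

The function $\chi$ is strictly decreasing on $[0,\pi^2]$ and at most $\pi^{-2}$ afterwards, and $\chi(1)>0.7$. Hence there is $\kappa\in(0,0.1)$ such that $|\chi(y)-\chi(1)|\ge4\kappa$ whenever $|y-1|>1/4$. There is also an interval $I\subset[3/4,5/4]$ of positive length on which $|\chi-\chi(1)|\le\kappa$. Choose $\nu_0\ge2$ so that $|\chi_\nu-\chi|\le\kappa$ on $[0,\nu^2]$ for all $\nu\ge\nu_0$. Choose an integer $a$ with $\bigl((1-9\kappa^2)/(1-4\kappa^2)\bigr)^a\le1/64$. Define
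\[
\tilde\psi=\chi_\nu^{\ell+2}\bigl(1-(\chi_\nu-\chi(1))^2\bigr)^{a\ell}.
\]
This polynomial is nonnegative on $[0,\nu^2]$ and has degree at most $(2a+3)\nu\ell$.

On $I$ we have $|\chi_\nu-\chi(1)|\le2\kappa$ and $\chi_\nu\ge1/2$. Therefore
\[
\int_0^{\nu^2}\tilde\psi(y)\,dy\ge|I|\,2^{-\ell-2}(1-4\kappa^2)^{a\ell}.
\]
For $|y-1|>1/4$ we have $|\chi_\nu-\chi(1)|\ge3\kappa$. Since $(1+y)\chi_\nu\le2$ and $\int_0^{\nu^2}\chi_\nu^2\le2$,
\[
\int_{\{y\in[0,\nu^2]:\,|y-1|>1/4\}}\bigl(8(1+y)\bigr)^\ell\,\tilde\psi(y)\,dy\le2\cdot16^\ell(1-9\kappa^2)^{a\ell}.
\]
The second integral divided by the first is at most $(8/|I|)\,2^{-\ell}$. Normalizing $\tilde\psi$ gives $\psi$. \qed

\subsection{Proof of Lemma~\ref{lem:ml}}\label{app:ml}

The expected number of samples is $q_0+\sum_{j<J}2q_j\pi_j=3q_0$. By scale invariance, assume $s=1$. For an integer $q\ge K$, put
\[
\varepsilon_q=(K/q)^{r-1},\qquad \tau_q=q\,\E\min\{1,Z/q\}^4.
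\]
The moment condition and $p\le6$ give $\tau_q\le(K/q)^{p/2-1}\le\varepsilon_q$. Also $1/q$, $\E[Z\mathbf 1\{Z>q\}]$ and $q^{-1}\E[Z^2\mathbf 1\{Z\le q\}]$ are all at most $\varepsilon_q$. We first show that
\begin{equation}\label{eq:levels}
\|\E\hat h_q-h\|\le C\varepsilon_q,\qquad \E\|\Delta_q\|^2\le C(\varepsilon_q^2+\tau_q).
\end{equation}

Replace every sample with $Z>q$ by zero. Among $2q$ samples, this changes something with probability at most $2q\,\Prob(Z>q)\le2\tau_q$. Since $\|\hat h_q\|\le1$ and $\|\Delta_q\|\le2$, it suffices to prove \eqref{eq:levels} for the modified samples.

Let $X=(d,Z)\mathbf 1\{Z\le q\}$, and let $D$ be the mean of $q$ copies of $X$ minus $(\mu,1)$. The bounds above give
\[
\|\E D\|\le2\varepsilon_q,\qquad q^{-1}\E\|X\|^2\le2\varepsilon_q,\qquad q^{-3}\E\|X\|^4\le4q^{-3}+4\tau_q.
\]
For centered i.i.d.\ vectors, expanding the fourth power shows that $\E\|\sum_{i\le q}Y_i\|^4\le q\E\|Y_1\|^4+3q^2(\E\|Y_1\|^2)^2$. Hence $\E\|D\|^2\le C\varepsilon_q$ and $\E\|D\|^4\le C(\varepsilon_q^2+\tau_q)$.

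Let $\mathcal L$ be the derivative of $(a,z)\mapsto a/\sqrt z$ at $(\mu,1)$. Its norm is at most $2$, and
\[
\|\hat h_q-h-\mathcal LD\|\le C\|D\|^2.
\]
Indeed, this is Taylor's theorem if $\|D\|\le1/2$, and otherwise it follows from $\|\hat h_q\|,\|h\|\le1$. Taking expectations proves the first bound in \eqref{eq:levels}. For the second, let $D',D''$ be the deviations of the two halves. The full batch has deviation $(D'+D'')/2$, so the linear terms in $\Delta_q$ cancel. This leaves $\|\Delta_q\|\le C(\|D'\|^2+\|D''\|^2)$, which proves \eqref{eq:levels}.

The expectations in \eqref{eq:ml} telescope to $\E u=\E\hat h_{q_J}$, which gives the bias bound. By independence,
\[
\Var(u)\le1+CA\sum_{j<J}2^{jp/4}(\varepsilon_{q_j}^2+\tau_{q_j}).
\]
Both $\varepsilon_{q_j}^2$ and $\tau_{q_j}$ are at most $2^{-j(p/2-1)}$, so $\Var(u)\le CA^2$. For $p\ne4$, this is at most $C2^{J(2-r)}$. For $p=4$ we have $A=J$ and $\sum_j2^j\varepsilon_{q_j}^2\le2$. Summing separately over $q_j\le Z$ and $q_j>Z$, we also have
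\[
\sum_j2^j\tau_{q_j}=\frac1{q_0}\E\sum_jq_j^2\min\{1,Z/q_j\}^4\le\frac{C\,\E Z^2}{q_0}\le C.
\]
Thus $\Var(u)\le CJ$. \qed

\subsection{Proof of Theorem~\ref{thm:minimax}}\label{app:minimax}

\emph{Upper bound.} Aiming at $x=0$ gives $\lambda\|x_*\|\le\sqrt m$. Let $T=\lfloor N/(6\lceil K\rceil)\rfloor$. If $T=0$, output $0$. Otherwise run $T$ iterations of the method in Theorem~\ref{thm:exact} from $x_0=0$. The total sample count depends only on the indicators, and by Markov's inequality it is at most $N$ with probability at least $1/2$. Draw all indicators in advance, conditioned on this event. The conditioning at most doubles the mean-square error, and the bound follows.

\emph{Lower bound.} We use the two-point method \citep[Chapter~2]{Tsybakov09}. Take $d=\xi\mathbf e$ at every $x$, where $\xi=1$ with probability $1-\omega$ and $\xi=\pm\sqrt{1+M}$ with probability $\omega/2$ each. Then
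\[
s=1+\omega M\ge1,\qquad h(\omega)=\frac{1-\omega}{\sqrt{1+\omega M}},
\]
and aiming holds with $x_*=-h(\omega)\mathbf e/\lambda$. Suppose the laws of $N$ samples under $\omega_0$ and $\omega_1$ are within $1/2$ in total variation. Under one of them, any output is at least half the distance between the targets away from $x_*$, with probability at least $1/4$. So $\mathcal R_N\ge m\,(h(\omega_0)-h(\omega_1))^2/(16\lambda^2)$, provided both laws are in $\cP(p,K)$.

For $p\le4$, take $\omega_0=0$, $\omega_1=1/(2N)$ and $M=(K^\gamma-1)\omega_1^{-1/r}$. The total variation is at most $N\omega_1=1/2$. Both laws are in $\cP(p,K)$, because $(\E|\xi|^{2r})^{1/r}\le1+M\omega_1^{1/r}=K^\gamma$. Since $\omega_1M\ge c(K/N)^\gamma$,
\[
h(\omega_0)-h(\omega_1)\ge1-(1+\omega_1M)^{-1/2}\ge c\min\{1,(K/N)^\gamma\}.
\]

For $p>4$, take $M=K-1$, $\omega_0=1/(4K)$ and $\omega_1=(1+\vartheta)\omega_0$, where $\vartheta=\min\{1,\sqrt{K/N}\}$. Both laws satisfy $\xi^2\le Ks$. The Kullback--Leibler divergence for $N$ samples is at most
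\[
N\frac{(\omega_1-\omega_0)^2}{\omega_0(1-\omega_0)}\le\frac{N\vartheta^2}{3K}\le\frac13.
\]
By Pinsker's inequality, the total variation is at most $\sqrt{1/6}<1/2$. For $\omega\le1/(2K)$ we have $s\le3/2$, and
\[
-h'(\omega)=s^{-1/2}+\tfrac12(1-\omega)(K-1)s^{-3/2}\ge K/8.
\]
Hence $h(\omega_0)-h(\omega_1)\ge\vartheta/32$, which completes the proof. \qed

\begin{thebibliography}{99}\small

\bibitem[Beigel(1994)]{Beigel94} R. Beigel. Perceptrons, PP, and the polynomial hierarchy. \emph{Computational Complexity}, 4, 1994.

\bibitem[Blanchet et~al.(2015)]{BCG15} J. Blanchet, N. Chen, and P. Glynn. Unbiased Monte Carlo computation of smooth functions of expectations via Taylor expansions. \emph{Winter Simulation Conference}, 2015.

\bibitem[Blanchet et~al.(2019)]{BGP19} J. Blanchet, P. Glynn, and Y. Pei. Unbiased multilevel Monte Carlo: stochastic optimization, steady-state simulation, quantiles, and other applications. arXiv:1904.09929, 2019.

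\bibitem[Borwein and Erd\'elyi(1995)]{BE95} P. Borwein and T. Erd\'elyi. \emph{Polynomials and Polynomial Inequalities}. Springer, 1995.

\bibitem[Chopin et~al.(2024)]{CCS24} N. Chopin, F. Crucinio, and S. Singh. Towards a turnkey approach to unbiased Monte Carlo estimation of smooth functions of expectations. arXiv:2403.20313, 2024.

\bibitem[DeGroot(1959)]{DeGroot59} M. DeGroot. Unbiased sequential estimation for binomial populations. \emph{Annals of Mathematical Statistics}, 30, 1959.

\bibitem[Dereich and Jentzen(2024)]{DJ24} S. Dereich and A. Jentzen. Convergence rates for the Adam optimizer. arXiv:2407.21078, 2024.

\bibitem[Dereich and M\"uller-Gronbach(2015)]{DMG15} S. Dereich and T. M\"uller-Gronbach. General multilevel adaptations for stochastic approximation algorithms. arXiv:1506.05482, 2015.

\bibitem[Giles(2008)]{Giles08} M. Giles. Multilevel Monte Carlo path simulation. \emph{Operations Research}, 56, 2008.

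\bibitem[Heilman and Mohanty(2026)]{HM26} S. Heilman and S. Mohanty. On the convergence of Adam, revisited. arXiv:2607.03519, 2026.

\bibitem[Hu et~al.(2021)]{HCH21} Y. Hu, X. Chen, and N. He. On the bias-variance-cost tradeoff of stochastic optimization. \emph{NeurIPS}, 2021.

\bibitem[Jiang and Xiao(2025)]{JX25} T. Jiang and L. Xiao. Stochastic approximation with block coordinate optimal stepsizes. arXiv:2507.08963, 2025.

\bibitem[Jiang and Xiao(2026)]{JX26} T. Jiang and L. Xiao. Second-moment stochastic approximation methods. arXiv:2609.36600, 2026.

\bibitem[Karimi et~al.(2019)]{KMMW19} B. Karimi, B. Miasojedow, E. Moulines, and H.-T. Wai. Non-asymptotic analysis of biased stochastic approximation scheme. arXiv:1902.00629, 2019.

\bibitem[Kingma and Ba(2015)]{KB15} D. Kingma and J. Ba. Adam: a method for stochastic optimization. \emph{ICLR}, 2015.

\bibitem[Lepski et~al.(1999)]{LNS99} O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields}, 113, 1999.

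\bibitem[Linial and Nisan(1990)]{LN90} N. Linial and N. Nisan. Approximate inclusion-exclusion. \emph{Combinatorica}, 10, 1990.

\bibitem[Loshchilov and Hutter(2019)]{LH19} I. Loshchilov and F. Hutter. Decoupled weight decay regularization. \emph{ICLR}, 2019.

\bibitem[Nayak et~al.(2026)]{Nayak26} N. Nayak, J. White, U. Zaratiana, et al. Correcting stochastic update bias in preconditioned language model optimizers. arXiv:2605.20756, 2026.

\bibitem[Reddi et~al.(2018)]{RKK18} S. Reddi, S. Kale, and S. Kumar. On the convergence of Adam and beyond. \emph{ICLR}, 2018.

\bibitem[Robbins and Monro(1951)]{RM51} H. Robbins and S. Monro. A stochastic approximation method. \emph{Annals of Mathematical Statistics}, 22, 1951.

\bibitem[Robbins and Siegmund(1971)]{RS71} H. Robbins and D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In \emph{Optimizing Methods in Statistics}. Academic Press, 1971.

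\bibitem[Tsybakov(2009)]{Tsybakov09} A. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem[Wu and Yang(2019)]{WY19} Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. \emph{Annals of Statistics}, 47, 2019.

\end{thebibliography}

\end{document}
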